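\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tbr}[1]{\left\langle#1\right\rangle}
\def\ccA{{\cal A}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\sgn{\mathrm{sgn}\,}
\def\best{\mathrm{best}}

\begin{document}

\title{\bf The best run of the Gram--Schmidt walk can have discrepancy of order $\sqrt{\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For infinitely many $n$ we construct a matrix with $n$ columns of Euclidean norm at most one on which \emph{every} run of the Gram--Schmidt walk ends with discrepancy at least $c\sqrt{\log n}$. This holds for the standard pivot order and for all but a fraction $O(n^{-1/9})$ of all orders, and it survives every perturbation of size $n^{-C}$. Thus no control of the coin flips of the walk yields the Koml\'os bound. For the standard order, with least-norm tie-breaking and any number of columns, we also determine how bad the best run can be in $\R^d$. The answer is $\sqrt{2\log d}+O(1)$ in the maximum norm. In an arbitrary norm it is, up to universal constants, the mean norm of a standard Gaussian vector.
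\end{abstract}

\section{History}

A $d\times n$ matrix $M$ is a \emph{Koml\'os matrix} if its columns satisfy $\norm{v_i}_2\ls 1$. Koml\'os conjectured that $\norm{Mx}_\infty$ is then bounded by a universal constant for some $x\in\{-1,1\}^n$. In 1998 Banaszczyk \cite{Ban} obtained the bound $O(\sqrt{\log d})$ from a general theorem on the Gaussian measure of convex bodies. Dadush, Garg, Lovett and Nikolov \cite{DGLN} related that theorem to subgaussian random signs, and the Gram--Schmidt walk (GSW) of Bansal, Dadush, Garg and Lovett \cite{BDGL} samples such signs. The optimal subgaussian constant is due to Harshaw, S\"avje, Spielman and Zhang.

\begin{theo}[\cite{HSSZ}, see also \cite{BG}]\label{subg}
If $X$ is the output of GSW on a Koml\'os matrix $M$, then $\E\exp\tbr{MX,v}\ls\exp(\norm{v}_2^2/2)$ for all $v\in\R^d$.
\end{theo}

A typical run need not beat Banaszczyk's bound, since on an orthogonal matrix the walk returns independent signs. But on such a matrix every sign vector is a possible output, and for an existence theorem one good run is enough. Bednorz and Godlewski \cite{BG} approached the conjecture in this way. They replaced $\norm{v}_2^2$ by a random variance proxy $Z_v\ls\norm{v}_2^2$ and deduced that, with positive probability,
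\[
\norm{MX}_\infty\ls 2\max\Big(1,\sqrt{2\,\E\max_i Z_{e_i}\,\log\E\hat T}\Big),
\]
where $\hat T\ls\min(d,n)$ counts the nontrivial steps. Following \cite{BJMSS}, they also searched among the outputs of the walk for signs that balance a Gaussian perturbation of $M$.

The conjecture has since been settled by other methods. Bansal and Jiang \cite{BJ} reached $\tilde O(\log^{1/4}n)$, and in 2026 Guo, Fang and Lu proved the following; see \cite{KL} for an elementary proof and \cite{GFL2} for an algorithm, both with other constants.

\begin{theo}[\cite{GFL}]\label{komlos}
For every Koml\'os matrix $M$ there is $x\in\{-1,1\}^n$ with $\norm{Mx}_\infty<3\sqrt{2\pi}$.
\end{theo}

This leaves open the question behind \cite{BG}: is some sign vector of constant discrepancy always a possible output of the walk? If so, one could hope to find it by steering the coin flips. As far as we know, the only earlier lower bounds for the best run are the constant ones that hold for all sign vectors, such as Kunisky's $1+\sqrt2$ \cite{Kun}.

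\section{Main results}

The answer is negative. The walk takes its pivots in a prescribed order, and in each step a coin chooses between two points. A \emph{run} is any sequence of such choices; the details are in Section~\ref{alg}.

\begin{theo}\label{main1}
There are constants $c,C>0$ such that for infinitely many $n$ there exist a $d\times n$ matrix $M$, with $n\ls d\ls 2n$, and a set $\Pi$ of pivot orders with the following properties.
\begin{enumerate}
\item $\Pi$ contains the standard order, and $\abs{\Pi}\gs(1-4n^{-1/9})\,n!$.
\item Every $M'$ with $\norm{M'-M}_{\rm op}\ls n^{-C}$ is a Koml\'os matrix with linearly independent columns.
\item For every such $M'$ and every order in $\Pi$, the output $X$ of every run of GSW on $M'$ satisfies
\[
\norm{M'X}_\infty\gs c\sqrt{\log n}.
\]
\end{enumerate}
\end{theo}

The order $\sqrt{\log n}$ is optimal by Theorem~\ref{subg}, while the true discrepancy of $M'$ is bounded by Theorem~\ref{komlos}. The result covers the algorithm of \cite{BDGL,BG} and, with high probability, the uniformly random pivots of \cite{HSSZ}, even if the coins are chosen with knowledge of the whole order. It also holds with high probability after Gaussian smoothing of a sufficiently small inverse polynomial size.

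The second result gives the worst case in a fixed dimension. Here the columns may be dependent, and ties between directions are broken by least Euclidean norm. For a norm on $\R^d$ put
\[
\best(\norm{\cdot})=\sup_M\min_X\norm{MX},
\]
where $M$ ranges over Koml\'os matrices with $d$ rows and any number of columns, and $X$ over the outputs of all runs in the standard order.

\begin{theo}\label{main2}
Let $G$ be a standard Gaussian vector in $\R^d$. There are universal constants $c,C>0$ such that for every norm on $\R^d$
\[
c\,\E\norm{G}\ls\best(\norm{\cdot})\ls C\,\E\norm{G}.
\]
Moreover,
\[
\sqrt{2\log d}-C\ls\best(\norm{\cdot}_\infty)\ls\sqrt{2\log(2d)}.
\]
\end{theo}

So in every norm the best run guarantees only Banaszczyk's bound, up to a constant factor. In the maximum norm the union bound is sharp up to an additive constant.

We do not know whether every Koml\'os matrix has a good run for \emph{some} pivot order. Theorem~\ref{main1} also says nothing about noise of constant size, which is the regime of \cite{BG}. The matrices behind Theorem~\ref{main2} have exponentially many columns, and we do not claim that they are stable under perturbation.

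Both proofs exploit the fact that the direction of the walk depends on which coordinates are frozen. This lets a fixed matrix act as an adaptive adversary. The sums along paths of a binary tree in Section~\ref{mat} are familiar from Hoffman's example (see \cite{Mat}) and from \cite{Kun}. Choosing each vector orthogonal to a gradient, as we do approximately in Section~\ref{gen}, is the classical strategy in balancing games \cite{Spe}; see \cite{GK} for the online Koml\'os problem. The use of spherical harmonics there is similar to that in \cite{KR}.

\section{GSW algorithm}\label{alg}

Fix a linear order on $[n]$. The \emph{standard} order is $n,n-1,\ldots,1$. For $p\in\ccA\subset[n]$ let $u(\ccA,p)$ minimize $\norm{Mu}_2$ over the vectors $u$ supported on $\ccA$ with $u(p)=1$. If there are several minimizers, take the one of least Euclidean norm. The walk starts from $X_1=0$ and $\ccA_1=[n]$. While $\ccA_t\neq\emptyset$, step $t$ is as follows.
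\begin{enumerate}
\item The \emph{pivot} $p_t$ is the first element of $\ccA_t$, and $u_t=u(\ccA_t,p_t)$.
\item $X_{t+1}=X_t+\delta_tu_t$ is one of the two endpoints of $(X_t+\R u_t)\cap[-1,1]^n$, chosen at random so that $\delta_t$ has mean zero.
\item $\ccA_{t+1}=\{i:\abs{X_{t+1}(i)}<1\}$.
\end{enumerate}
Indices in $\ccA_t$ are \emph{alive} and the others are \emph{frozen}. A \emph{phase} is a maximal sequence of steps with the same pivot; it ends when the pivot freezes. The runs do not change if $M$ is rescaled or multiplied on the left by an orthogonal matrix.

To handle perturbations we let coordinates freeze slightly before or after they reach $\pm1$.

\begin{defi}
A \emph{$\theta$-run} consists of sets $[n]=\ccA_1\supsetneq\ccA_2\supsetneq\ldots$ ending with $\emptyset$, and points $X_1=0$, $X_{t+1}=X_t+\delta_tu(\ccA_t,p_t)$, where $\delta_t\in\R$ and $p_t$ is the first element of $\ccA_t$, such that
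\[
\norm{X_t}_\infty\ls1+\theta,\qquad \abs{X_t(i)}\gs1-\theta\quad\mbox{for }i\notin\ccA_t .
\]
\end{defi}

An index is \emph{passive} in step $t$ if it lies in $\ccA_t\setminus\{p_t\}$. It was then passive in all earlier steps. For Theorem~\ref{main1} we need only two invariants.

\begin{lema}\label{inv}
In a $\theta$-run, let $\lambda\in\R^n$ be supported on the indices passive in step $t$. Then
\begin{itemize}
\item[(a)] $\tbr{MX_{t+1},M\lambda}=0$;
\item[(b)] if $M\lambda=0$, then $\tbr{X_{t+1},\lambda}=0$.
\end{itemize}
\end{lema}
\begin{dwd}
For $s\ls t$ the whole line $u_s+\R\lambda$ is admissible in the definition of $u_s$, so $\tbr{Mu_s,M\lambda}=0$. If $M\lambda=0$, the line consists of minimizers, so $\tbr{u_s,\lambda}=0$. Multiply by $\delta_s$ and sum over $s$.
\end{dwd}

\section{The matrix}\label{mat}

Let $k$ be a sufficiently large integer and put
\[
m=2^k,\quad K=m^4,\quad N=m^8,\quad \va=m^{-20},\quad \theta=m^{-4},\quad\beta=10\theta,\quad \rho=\tfrac1{50}.
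\]
Take the complete binary tree with $m$ leaves. Number its inner vertices $1,\ldots,m-1$ so that each comes after its descendants. For a leaf $a$ and $1\ls j\ls k$, let $a_j$ be the ancestor of $a$ at height $j$. Let $\sigma_{a,j}$ be $1$ if $a$ lies in the left subtree of $a_j$, and $-1$ otherwise.

We describe a matrix $M_0$ by listing its variables, which index the columns, and linear forms in them, which are the rows. They come in groups of three kinds.

\smallskip\noindent{\bf Locks.} Each inner vertex $w$ has a lock with variables $b_w$ and $z_{w,l}$, $-K\ls l\ls K$. Write
\[
T_w=\frac{2}{2K+1}\sum_l z_{w,l}.
\]
The lock has the two rows
\[
\rho T_w,\qquad \Lambda_w=b_w-T_w-\va\sum_l l\,z_{w,l}.
\]

\noindent{\bf Shields.} Each pair $(a,j)$ has a shield, which belongs to the vertex $a_j$. It has $2j-1$ variables $s_{a,j,l}$ and the row
\[
Y_{a,j}=\rho\Big(L_{a,j}-\frac12\sum_l s_{a,j,l}\Big),\qquad\mbox{where}\quad L_{a,j}=\sum_{i\ls j}\sigma_{a,i}T_{a_i}.
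\]

\noindent{\bf Drivers.} Each inner vertex $w$ has $N$ drivers. Every driver has its own variables $x,c_{-3},\ldots,c_3$ and the three rows
\[
x,\qquad F=x+\frac14\sum_ic_i-\frac18T_w,\qquad F'=\va\Big(\sum_i i\,c_i-16\,T_{w-1}\Big).
\]
The drivers of $w=1$ have only the variables $x,c_0$, and for them $F'=0$.

\smallskip
The number $n$ of columns satisfies $8N(m-2)\ls n\ls 9Nm$, and there are fewer than $n$ rows. Every column has norm at most $\sqrt2$. For $z_{w,l}$ this holds because the vector of coefficients of $T_w$ has norm at most $\sqrt N=K$.

Here is the plan. If all $T_w$ end near $\pm1$, then some leaf has $L_{a,j}\approx j$ for all $j$, which is more than its shields can cancel. A good sign vector can avoid this by keeping the $T_w$ near zero. The walk cannot, because the shields make it cheap to move the $T_w$ one after another. A driver pushes $T_w$ to $\pm1$ and the lock keeps it there. The rows $F'$ ensure that the drivers of $w$ act only after $T_{w-1}$ has moved.

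In the next three lemmas we fix a step of a $\theta$-run for $M_0$. ``Passive'' refers to this step, and variables and rows are evaluated just after it. Note that always $\abs{T_w}\ls2(1+\theta)$, and hence $\abs{F'}\ls50\va$. We say that the lock of $w$ \emph{closes} in a step if all its variables are passive and $b_w$ freezes.

\begin{lema}\label{lock}
Suppose that all variables of the lock of $w$ are passive. Then $\abs{T_w-b_w}\ls\theta$, no $z_{w,l}$ freezes, and
\begin{equation}\label{bal}
\Big|\rho^2T_w+\rho\sum\pm Y_{a,j}-\frac18\sum F\Big|\ls\va .
\end{equation}
The first sum runs over the shields in which $T_w$ occurs, all of which belong to $w$ or to its ancestors. The second runs over the drivers of $w$. If the lock closes, then $\abs{T_w-\sgn b_w}\ls\beta$ for the rest of the $\theta$-run.
\end{lema}
\begin{dwd}
Lemma~\ref{inv}(a) for the column of $b_w$ gives $\Lambda_w=0$, so $\abs{T_w-b_w}\ls2\va K^2\ls\theta$. For the column of $z_{w,0}$ it gives \eqref{bal}, since the rows $F'$ of the drivers of $w+1$ contribute at most $800N\va^2\ls\va$. Lemma~\ref{inv}(b) gives $z_{w,l}=z_{w,0}-\va l\,b_w$. Thus $z_{w,0}=T_w/2$ and $\abs{z_{w,l}}\ls0.6$.

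Suppose the lock closes. The difference of the columns of two variables $z_{w,l}$ is nonzero only in the row $\Lambda_w$. So as long as two of them are passive, we still have $\Lambda_w=0$ and $\abs{T_w-\sgn b_w}\ls2\theta$. Afterwards at most two of them are alive, and they can change $T_w$ by at most $5/K=5\theta$.
\end{dwd}

\begin{lema}\label{shield}
If some variable of the shield $(a,j)$ is passive, then $Y_{a,j}=0$. If all are passive and $\abs{L_{a,j}}\ls j-\frac34$, then none of them freezes.
\end{lema}
\begin{dwd}
The first claim is Lemma~\ref{inv}(a). By part (b), passive variables of one shield are equal. If all are passive, their common value is $L_{a,j}/(j-\frac12)$, which has modulus at most $1-\frac1{4k}<1-\theta$.
\end{dwd}

\begin{lema}\label{driver}
Consider a driver of $w$.
\begin{itemize}
\item[(a)] If some $c_i$ is passive, then $\abs F\ls\va$. If two are passive, then $F=F'=0$. If $x$ is passive, then $x=-F$.
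\item[(b)] If $\abs F\ls\frac1{25}$, $\abs{T_w}\ls1+\beta$, and $x$ is not the pivot, then some $c_i$ is alive after the step.
\item[(c)] Let $w\gs2$. If all variables of the driver are alive before the step and $\abs{T_w},\abs{T_{w-1}}\ls\beta$, then none of its passive variables freezes.
\end{itemize}
\end{lema}
\begin{dwd}
(a) Lemma~\ref{inv}(a) gives $F/4+\va iF'=0$ for a passive $c_i$, and $x+F=0$ for a passive $x$.

(b) We have $\sum c_i=4F-4x+T_w/2$. If $x$ is passive, this equals $8F+T_w/2$ and has modulus at most $0.9$. If $x$ is frozen, it is within $0.9$ of $\pm4$. On the other hand, the sum of an odd number of frozen variables $c_i$ is within $7\theta$ of an odd integer.

(c) By (a), $F=F'=0$, and $x=0$ unless $x$ is the pivot. Hence $\sum c_i=-4x+O(\beta)$ and $\sum ic_i=O(\beta)$. The column of $c_i$ is an affine function of $i$. By Lemma~\ref{inv}(b), so is the value of $c_i$ on the passive indices. If no $c_i$ is the pivot, the two equations give $c_i=-4x/7+O(\beta)$. If $c_p$ is the pivot, they give
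\[
c_i=-\frac{4+ip}{24-p^2}\,c_p+O(\beta),\qquad i\neq p.
\]
In both cases the passive $c_i$ have modulus at most $\frac23+O(\beta)$.
\end{dwd}

\section{Analysis of the runs}

A driver is \emph{unused} if none of its variables has been the pivot in an earlier step. A vertex $w$ is \emph{at rest} if the following three conditions hold:
\begin{itemize}
\item $\abs{T_w}\ls\beta$;
\item all variables of its lock and of its shields are alive;
\item in each of its drivers some $c_i$ is alive, and $x$ is alive unless it has been a pivot.
\end{itemize}
For $1\ls q\ls m$, a $\theta$-run is \emph{at stage $q$} if the locks of all $w<q$ have closed, all $w\gs q$ are at rest, and all variables in the unused drivers of the vertices $w>q$ are alive. It starts at stage $1$.

\begin{prop}\label{phase}
Suppose that a phase starts at stage $q<m$ and its pivot lies in an unused driver $D$ of a vertex $r$. Then the phase ends at stage $q$ if $r\neq q$, and at stage $q+1$ if $r=q$.
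\end{prop}
\begin{dwd}
Put $q'=q$ if $r\ne q$, and $q'=q+1$ if $r=q$. No lock variable is the pivot in this phase. By Lemma~\ref{lock}, each lock that has not closed stays entirely alive until it does. Hence $\abs{T_w}\ls1+\beta$ for all $w$ throughout the phase.

We first show, by induction on the steps of the phase, that
\begin{itemize}
\item[(i)] all $w\gs q'$ remain at rest;
\item[(ii)] in the drivers of $w>q'$ that were unused at the start, every variable other than the pivot remains alive.
\end{itemize}
Note that if $r\gs q'$, then $r>q'$, so $D$ is covered by (ii).

Assume (i) and (ii) before a step, and let $w\gs q'$. Each driver of $w$ has a passive $c_i$, so its row satisfies $\abs F\ls\va$. Each shield containing $T_w$ belongs to a vertex at rest, so its row vanishes. By \eqref{bal}, $\abs{T_w}\ls\rho^{-2}N\va\ls\beta$ after the step. In particular $b_w$ does not freeze, and the lock stays alive. For the shields of $w$ we have
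\[
\abs{L_{a,j}}\ls(j-1)(1+\beta)+\beta\ls j-\tfrac34,
\]
so they stay alive. Lemma~\ref{driver}(a),(b) gives the condition on the drivers of $w$ other than $D$. Lemma~\ref{driver}(c) gives (ii), which also takes care of $D$. This completes the induction and settles the case $r\neq q$.

Now let $r=q$, and suppose that the lock of $q$ does not close during the phase. Then \eqref{bal} holds for $w=q$ after the last step. We estimate its terms.

By Lemma~\ref{driver}(a),(b), every driver of $q$ other than $D$ keeps an alive $c_i$ throughout, and so has $\abs F\ls\va$. By (i), the shields of the ancestors of $q$ contribute zero.

Let $j$ be the height of $q$ and consider its shields $(a,j)$. The locks of all descendants of $q$ have closed. If the signs $\sigma_{a,i}\sgn b_{a_i}$, $i<j$, are not all equal, then $\abs{L_{a,j}}\ls j-2+k\beta$ throughout the phase, and $Y_{a,j}=0$ by Lemma~\ref{shield}. At most four leaves remain, one for each child of $q$ and each common sign. For such a leaf, $Y_{a,j}=0$ up to and including the step in which the last variable of the shield freezes. After that step $L_{a,j}$ changes by at most $2+2k\beta$. Thus $\abs{Y_{a,j}}\ls2.1\rho$.

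Consequently, at the end of the phase the row $F$ of the driver $D$ satisfies
\begin{equation}\label{small}
\abs F\ls8\big(\rho^2(1+\beta)+8.4\rho^2+\va\big)+N\va\ls80\rho^2<\tfrac1{25}.
\end{equation}

At the start of the phase exactly one $c_i$ of $D$ is alive. This is clear for $q=1$. For $q>1$, two alive ones would have been passive in the preceding step. This would give $F'=0$, and so $\abs{\sum ic_i}=16\abs{T_{q-1}}>15$, whereas $\abs{\sum ic_i}\ls12(1+\theta)$.

If the pivot is this $c_i$, then all $c_i$ of $D$ are frozen at the end. This contradicts \eqref{small} and Lemma~\ref{driver}(b).

If the pivot is $x$, then $\abs F,\abs x\ls\va$ at the start, by Lemma~\ref{driver}(a). During the phase $x$ changes by at least $1-\theta-\va$. The term $\frac14\sum c_i$ changes by at most $\frac12(1+\theta)$, and $\frac18T_q$ by at most $\frac18(1+2\beta)$. So $\abs F\gs\frac13$ at the end, again contradicting \eqref{small}. Hence the lock closes.
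\end{dwd}

Call an order \emph{regular} if it has an initial segment which
\begin{itemize}
\item consists of driver variables, no two from the same driver, and
\item contains a subsequence $x^{(1)},\ldots,x^{(m-1)}$, where $x^{(q)}$ is the variable $x$ of a driver of $q$.
\end{itemize}

\begin{prop}\label{allruns}
A fraction at least $1-3/m$ of all orders is regular. For a regular order, every $\theta$-run for $M_0$ ends with
\[
\max_a\frac1{\sqrt k}\sum_{j=1}^kY_{a,j}\gs\frac{\sqrt k}{200}.
\]
\end{prop}
\begin{dwd}
Consider the first $m^3$ places of a uniformly random order. At most $3mK$ variables lie outside the drivers, so one of them appears there with probability at most $3m^4K/n\ls1/m$. Two variables of one driver appear with probability at most $7\binom{m^3}{2}/(n-1)\ls1/m$. Divide these places into consecutive pieces of length $m^2$. The $q$-th piece misses the variables $x$ of all drivers of $q$ with probability at most $(1-N/n)^{m^2}\ls e^{-m/9}$. A union bound proves the first claim.

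Fix a regular order. We claim that stage $q$ is reached using no pivot later than $x^{(q-1)}$. For $q=1$ no pivot is needed. Suppose the claim holds for some $q<m$. While the stage is $q$, the variable $x^{(q)}$ stays alive until it becomes a pivot. So the next pivots come no later than $x^{(q)}$, and they lie in unused drivers. By Proposition~\ref{phase} the stage remains $q$ until a pivot falls in a driver of $q$, which happens at $x^{(q)}$ at the latest. The stage then becomes $q+1$.

Thus all locks close. Descending from the root, choose the leaf $a$ with $\sigma_{a,j}=\sgn b_{a_j}$ for all $j$. By Lemma~\ref{lock}, whatever happens in the remaining steps, at the end
\[
Y_{a,j}\gs\rho\Big(j(1-\beta)-\big(j-\tfrac12\big)(1+\theta)\Big)\gs\frac\rho4,\qquad 1\ls j\ls k .
\]
\end{dwd}

\section{The smoothed analysis}

We now make the columns independent and allow perturbations. This requires a bound on the conditioning of $M_0$.

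\begin{lema}\label{cond}
There is a universal $C_1$ such that every nonzero singular value of every column submatrix of $M_0$ is at least $n^{-C_1}$.
\end{lema}
\begin{dwd}
Let $y=M_0\xi$, where $\xi$ is supported on $\ccA$ and $\norm y_2\ls1$. It suffices to find a preimage of $y$ that is supported on $\ccA$ and has norm $m^{O(1)}$.

The vector $y$ is determined by the following forms: $T_w$ and $b_w-\va\sum_l lz_{w,l}$ for each lock, $\sum_ls_{a,j,l}$ for each shield, and $x$, $\sum c_i$, $\sum ic_i$ for each driver. The rows $\rho T_w$ show that $\abs{T_w}\ls50$ at $\xi$. The other rows then show that all these forms are $O(1/\va)$ at $\xi$.

Each group thus gives a consistent system of at most three equations in its own variables from $\ccA$. After multiplication by $(2K+1)/\va$, the coefficients are integers of size $m^{O(1)}$. Cramer's rule, applied to a maximal nonsingular square subsystem, gives a solution of size $m^{O(1)}$.
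\end{dwd}

\noindent{\bf Proof of Theorem~\ref{main1}.}
For each leaf $a$, multiply the block of rows $Y_{a,1},\ldots,Y_{a,k}$ by an orthogonal matrix whose first row is $k^{-1/2}(1,\ldots,1)$. The resulting matrix $M_1$ has the same directions $u(\ccA,p)$ as $M_0$, and it also satisfies Lemma~\ref{cond}. Put
\[
M=\frac12\begin{pmatrix}M_1\\ \eta\,\mathrm{Id}_n\end{pmatrix},\qquad\eta=n^{-2C_1-3}.
\]
Let $\Pi$ be the set of regular orders, and number the columns so that the standard order is regular. Since $3/m\ls4n^{-1/9}$, property 1 holds. The columns of $M$ have norm below $0.9$, and its least singular value is at least $\eta/2$. This gives property 2 for large $C$.

Fix $p\in\ccA$. Let $B$ consist of the columns of $M_1$ indexed by $\ccA\setminus\{p\}$, and let $v$ be its column $p$. On $\ccA\setminus\{p\}$ the direction for $M_1$ is $-B^{+}v$, where $B^+$ is the pseudoinverse. The direction for $M$ is $-(B^TB+\eta^2\mathrm{Id})^{-1}B^Tv$. For $s>0$ we have
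\[
\abs{\frac s{s^2+\eta^2}-\frac1s}\ls\frac{\eta^2}{s^3},
\]
so by Lemma~\ref{cond} the two directions differ by at most $n^{-4}$ in Euclidean norm.

Replacing $M$ by $M'$ changes the matrix and the right-hand side of the normal equations by $O(\sqrt n\,n^{-C})$. The inverses of these matrices have norm $O(\eta^{-2})$. The direction therefore changes by $O(n^{1-C}\eta^{-4})$, which is at most $n^{-4}$ for a large constant $C$.

Take any run $(X'_t)$ for $M'$ in an order from $\Pi$. It has at most $n$ steps, and $\abs{\delta_t}\ls2$. With the same sets $\ccA_t$ and numbers $\delta_t$, define $X_t$ using the directions for $M_0$. Then $\norm{X_t-X_t'}_2\ls4n^{-3}\ls\theta$, so $(X_t)$ is a $\theta$-run for $M_0$. For the final points, Proposition~\ref{allruns} gives
\[
\norm{M'X'}_\infty\gs\norm{MX}_\infty-n^{-C}\sqrt n-4n^{-3}\sqrt n\gs\frac{\sqrt k}{400}-o(1).
\]
Since $n\ls9\cdot2^{9k}$, property 3 follows.
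\par\rightline{$\blacksquare$}

\section{Comparison with an adaptive adversary}

We turn to Theorem~\ref{main2}. An \emph{adaptive basis} of a $D$-dimensional Euclidean space $H$ is a family of unit vectors $h_\tau\in H$, indexed by the sign words $\tau$ of length $\abs\tau<D$, such that $h_\omega\perp h_\tau$ whenever $\omega$ is a proper prefix of $\tau$. For a word $\omega$ of length at most $D$ put
\[
S_\omega=\sum_{t=1}^{\abs\omega}\omega_t\,h_{(\omega_1,\ldots,\omega_{t-1})}.
\]
Thus each vector may depend on the signs given to the earlier ones. The walk can reproduce any such strategy exactly.

\begin{prop}\label{sim}
Let $H\subset\R^d$ have dimension $D\gs1$, with $2D+1\ls d$, and let $0<\lambda<1$. For every adaptive basis of $H$ there is a Koml\'os matrix $M$ with $d$ rows such that, in the standard order, the possible values of $MX$ are exactly the vectors $\pm\lambda S_\omega$ with $\abs\omega=D$.
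\end{prop}
\begin{dwd}
We use one variable $o$, and four variables $x_\tau,x'_\tau,y_\tau,z_\tau$ for each $\tau$. The order starts with $o$ and continues with the $x_\tau$ by increasing length. The remaining variables come last. Number the columns so that this is the standard order. Define a point $\xi$, without the coordinate $o$, by
\[
(x_\tau,x'_\tau,y_\tau,z_\tau)=\big(2^{-\abs\tau}-1,\;2^{-\abs\tau}-1,\;2^{1-\abs\tau}-1,\;1\big).
\]

The components in $H$ of the four columns of $\tau$ are $\lambda h_\tau$ times $(1,0,-\frac12,\frac12)$. In $H^\perp$ we use $D+1$ orthonormal coordinates, which give \emph{control rows} numbered $0,\ldots,D$. Row $0$ is $\xi$. For $1\ls s\ls\abs\tau$ let $\gamma_\tau(s)=\tau_s2^{s-1-\abs\tau}$. For $s\gs1$, the entries of row $s$ in the four columns of $\tau$ are
\[
\gamma_\tau(s)\,(1,1,2,0)\ \mbox{ if }\abs\tau\gs s,\qquad(-\kappa_s,-1,0,0)\ \mbox{ if }\abs\tau=s-1,
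\]
and zero otherwise. Here $\kappa_s=1+6\sum\gamma_\tau(s)^2$, where the sum runs over the proper extensions $\tau$ of a word of length $s-1$; it does not depend on that word.

The column of $o$ is minus the combination of the other columns with coefficients $\xi$. Its component in $H$ is zero. Finally, multiply all control rows by a positive number so small that every column has norm at most one.

We use the following criterion. An admissible $u$ is the direction of the walk if $Mu$ is orthogonal to the passive columns and $u$ agrees on the passive indices with a multiple of a control row. Indeed, the first condition makes $u$ a minimizer, and the second makes it orthogonal to all differences of minimizers.

By the criterion with row $0$, the first direction is $(1,\xi)$, and $\delta_1=\pm1$. The negative of a run is a run, so assume $\delta_1=1$.

We claim that after $t$ further steps, with lengths $\omega\in\{-1,1\}^t$, the current signed sum is $\lambda S_\omega$ and the variables are as follows. If $\tau$ extends or equals $\omega$, then
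\begin{equation}\label{state}
(x_\tau,x'_\tau,y_\tau,z_\tau)=(\pi-1,\;\pi-1,\;2\pi-1,\;1),\qquad\pi=2^{t-\abs\tau}.
\end{equation}
All other variables are frozen.

This holds for $t=0$. Assume it for some $t<D$. The pivot is $x_\omega$. The passive variables are $x'_\omega$, and $x_\tau,x'_\tau,y_\tau$ for the proper extensions $\tau$ of $\omega$. Let $u$ be $(1,-1,0,0)$ on the variables of $\omega$, let it be $\gamma_\tau(t+1)(1,1,2,0)$ on those of each proper extension $\tau$, and let it vanish elsewhere.

The component of $Mu$ in $H$ is $\lambda h_\omega$. Control row $t+1$ vanishes on $u$ by the choice of $\kappa_{t+1}$. In every other control row the contributions of $x_\omega$ and $x'_\omega$ cancel. So do those of two extensions that differ only in letter $t+1$. Hence $Mu=\lambda h_\omega$, which is orthogonal to all passive columns. The criterion with row $t+1$ shows that $u$ is the direction.

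A step of length $\delta$ along $u$ gives $x_\omega=-x'_\omega=\delta$. For the proper extensions it replaces $\pi\ls\frac12$ in \eqref{state} by $\pi(1+\delta\tau_{t+1})$. So the two endpoints are $\delta=\pm1$, and both have the claimed form. At $t=D$ all variables are frozen.
\end{dwd}

\section{Bound for a general norm}\label{gen}

For a fixed orthonormal basis, Theorem~\ref{komlos} gives a signed sum whose maximum norm is far below the Gaussian value. For an adaptive basis, all $2^D$ sums can be typical at once.

\begin{prop}\label{cube}
For every $1$-Lipschitz $f:\R^D\to\R$ there is an adaptive basis such that
\[
\abs{f(S_\omega)-\E f(G)}\ls C\qquad\mbox{for all }\omega\in\{-1,1\}^D,
\]
where $G$ is a standard Gaussian vector in $\R^D$ and $C$ is universal.
\end{prop}
\begin{dwd}
Suppose that the vectors of all proper prefixes of $\tau$ have been chosen. Let $H_\tau$ be their orthogonal complement, of dimension $r=D-\abs\tau$. Let $\Phi_\tau$ be the mean of $f$ over the sphere in $S_\tau+H_\tau$ with center $S_\tau$ and radius $\sqrt r$. If we choose $h_\tau=h$, the spheres of the two children of $\tau$ are the sections of this sphere by the hyperplanes $\tbr{\,\cdot-S_\tau,h}=\pm1$. We show that for $r\gs3$ one can choose $h$ so that both new means are within $Cr^{-7/6}$ of $\Phi_\tau$.

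On the unit sphere of $H_\tau$ put $g(e)=f(S_\tau+\sqrt r\,e)$. By the Poincar\'e inequality, its variance is at most $r/(r-1)\ls2$. Let $\Psi(h)$ be the mean of $g$ over $\{e:\tbr{e,h}=t\}$, where $t=r^{-1/2}$. The two new means are $\Psi(h)$ and $\Psi(-h)$.

By the Funk--Hecke formula and Laplace's integral representation \cite[Chapter 2]{AH}, the map $g\mapsto\Psi$ multiplies spherical harmonics of degree $l$ by
\[
\mu_l=\E\big(t+i\sqrt{1-t^2}\,\zeta\big)^l,
\]
where $\zeta$ is the first coordinate of a uniform point of $S^{r-2}$. Thus $\mu_1=r^{-1/2}$. Since $\E\zeta^2=1/(r-1)$, we have $\mu_2=0$. The base of the power has modulus at most one, so for $l\gs3$
\[
\abs{\mu_l}\ls\E(t^2+\zeta^2)^{3/2}\ls Cr^{-3/2}.
\]
It follows that
\[
\Psi(h)=\Phi_\tau+\tbr{b,h}+R(h),\qquad\norm b_2\ls\sqrt2,\qquad\norm R_{L^2}\ls Cr^{-3/2}.
\]
The set where $\abs{\tbr{b,h}}\ls r^{-7/6}$ has measure at least $cr^{-2/3}$. By Chebyshev's inequality, the set where $\abs{R(h)}$ or $\abs{R(-h)}$ exceeds $C'r^{-7/6}$ has measure at most $2(C/C')^2r^{-2/3}$. For large $C'$ some $h$ lies in the first set and not in the second, as required.

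The errors $r^{-7/6}$ are summable. Once $r\ls2$, choose the remaining vectors arbitrarily; the final sums then lie on the current sphere, whose diameter is at most $2\sqrt2$. So every $f(S_\omega)$ is within a constant of $\Phi_\emptyset$. Finally,
\[
\abs{\Phi_\emptyset-\E f(G)}\ls\E\big|\norm G_2-\sqrt D\big|\ls C.
\]
\end{dwd}

\noindent{\bf Proof of Theorem~\ref{main2}.}
The best run has norm at most $\E\norm{MX}$. Theorem~\ref{subg} gives $\E\norm{MX}_\infty\ls\sqrt{2\log(2d)}$. Talagrand's comparison theorem \cite{Tal} says that a random vector $Y$ with $\E\exp\tbr{Y,v}\ls\exp(\norm v_2^2/2)$ for all $v$ satisfies $\E\norm Y\ls C\,\E\norm G$ in every norm. This proves both upper bounds.

For the lower bounds let $L=\max\{\norm v:\norm v_2=1\}$. A matrix with one column shows that $\best(\norm\cdot)\gs L$, which settles the case $d\ls2$.

Let $d\gs3$ and $D=\lfloor(d-1)/2\rfloor\gs d/4$. Let $H$ be a coordinate subspace of dimension at most $D$, and let $G_H$ be the projection of $G$ onto $H$. Apply Proposition~\ref{cube} to $\norm\cdot/L$ on $H$, then apply Proposition~\ref{sim}, and let $\lambda\to1$. We obtain
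\begin{equation}\label{low}
\best(\norm\cdot)\gs\E\norm{G_H}-CL.
\end{equation}
The space $\R^d$ is an orthogonal sum of at most four such subspaces. By the triangle inequality, one of them has $\E\norm{G_H}\gs\frac14\E\norm G$. Hence $(1+C)\,\best(\norm\cdot)\gs\frac14\E\norm G$.

For the maximum norm, $L=1$. Taking $\dim H=D$ in \eqref{low} and using the standard estimate for Gaussian maxima,
\[
\best(\norm\cdot_\infty)\gs\sqrt{2\log D}-C\gs\sqrt{2\log d}-C'.
\]
\par\rightline{$\blacksquare$}

\end{document}
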